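# Can Fair Seeding Beat Blind Seeding? Equal Coverage and the Value of Targeting on Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair influence maximization uses knowledge of a network to place seeds so that information reaches many people and reaches all communities equally. We ask how much more coverage such a seeding can obtain than the same number of seeds placed uniformly at random. For the independent cascade on any undirected network, run to completion, an allocation of seeds to communities that equalizes coverage gains a factor of at most $e/(e-1)$. The factor is $4/3$ if the seeds are drawn independently. Both constants are sharp, and we find the sharp bound at every level of disparity. With a deadline $t$, the answer for large block models depends on whether $t$ is even. The gain is at most $40t$ for even $t$, whatever the model, and it is unbounded for every odd $t$. If coverage need only be nearly equal, the gain at even deadlines can be exponential in $t$.

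## 1 Introduction

A campaign that can inform only a few people directly relies on them to inform the rest. Influence maximization (Kempe et al., 2003) chooses these *seeds* to reach as many people as possible, and its fair variants also ask that no community be left behind. Both need information about the network. The alternative that needs none is *blind* seeding, which picks seeds uniformly at random.

Mesner, Levina and Zhu (2023) fit a block model and allocate seeds to its classes of nodes, rewarding both total coverage and the entropy of coverage across communities. One of their baselines allocates seeds in proportion to community size, which in a large network amounts to blind seeding. In their three simulated block models, the optimized fair allocation covers about as many nodes as this baseline, or fewer. We ask whether this is forced: can a seeding with equal coverage reach substantially more people than a blind one?

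Earlier theory mostly compares fair seeding with the unconstrained optimum. Tsang et al. (2019) show that this ratio, the price of fairness, can be unbounded. Becker et al. (2023) require exactly equal expected coverage, allow random seed sets, and construct an $n$-node network on which the price is of order $n$. These results exhibit bad networks, but do not limit what fair seeding can do on a given one. Du et al. (2026) bound from below the gap between two groups seeded at nearly equal rates, in a block model with additive one-step spillovers. Akbarpour et al. (2018) do use the blind benchmark. They show that on large classes of random networks a few additional random seeds can match optimal targeting, without a fairness requirement.

### 1.1 Our Contribution

We call the ratio of a strategy's coverage to blind coverage its *gain*, and we bound the gain by the disparity that the strategy creates. For equal coverage at level $c$, the results are as follows.

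| Setting | Largest possible gain |
|---|---|
| Any undirected network, no deadline | $e/(e-1)$, or $4/3$ for independent seeds; both sharp |
| Large block model, even deadline $t$ | At most $40t$, and at most $4/3+o(1)$ as $ct\to0$ |
| Large block model, odd deadline $t$ | Unbounded, but at most $40t$ if blind seeding gets one more step |

The bounds concern the nonlinear cascade and do not depend on the number or sizes of the communities. We know of no earlier bounds of this kind. We do not determine whether $40t$ can be replaced by a constant.

Two ingredients are borrowed. The scalar inequality behind $4/3$ is the one that bounds the price of anarchy in selfish routing (Roughgarden and Tardos, 2002; Correa et al., 2008), and our matching example imitates Pigou's example from that theory. Reflecting a walk about its midpoint is a classical way to compare numbers of walks, and even and odd lengths behave differently there too (Lagarias et al., 1984). The main work at finite deadlines is to make reflection apply when the cascade saturates.

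## 2 Background and notation

There are $n$ nodes, partitioned into communities $C_1,\dots,C_K$ of sizes $n_k$, and a budget of $M\le n$ seeds. Throughout, $f(y)=1-e^{-y}$.

### 2.1 Network and transmission models

Let $\Psi$ be a symmetric matrix with entries in $[0,1]$. In the independent cascade, a newly activated node $j$ has one chance to activate node $i$, and succeeds with probability $\Psi_{ij}$. Each pair is tested in at most one direction, so there is an equivalent description. Make each pair $\{i,j\}$ *live* independently with probability $\Psi_{ij}$. A node is activated by time $t$ if a live path of length at most $t$ joins it to a seed.

With symmetric transmission probabilities $\beta_{ij}$, this covers an observed undirected network $A$, where $\Psi_{ij}=\beta_{ij}A_{ij}$. It also covers the degree-corrected block model, where $\Psi_{ij}=\beta_{ij}\theta_i\theta_jP_{k\ell}$ for distinct $i\in C_k$ and $j\in C_\ell$.

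### 2.2 Seeding strategies

A *strategy* is a random list of seeds, independent of the live pairs. Let $\mu_i$ be the expected number of times node $i$ appears in it. We always require that $\sum_i\mu_i\le M$ and that **$\mu_i$ is constant on each community**.

Giving each community a quota and filling it at random is such a strategy. This is the procedure of Mesner et al.; under degree correction, our communities are their classes of stochastically identical nodes. With singleton communities, every random seed set of expected size at most $M$ is a strategy. A strategy is *independent* if it consists of $M$ independent draws from one distribution.

Let $q_k^{(t)}$ be the expected proportion of $C_k$ activated by time $t$, and let $m^{(t)}=\sum_k n_kq_k^{(t)}/n$, which we assume positive. Let $b^{(t)}$ be the total coverage of a uniformly random set of $M$ nodes. The gain is $m^{(t)}/b^{(t)}$.

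### 2.3 Disparity as a measure of fairness

The *disparity* of a strategy at time $t$ is
$$\kappa=\max_k q_k^{(t)}\big/\,m^{(t)}\ \ge 1 .$$
Let $H$ be the base-$K$ entropy of $q^{(t)}$ normalized to sum to one, the fairness measure of Mesner et al. Then $\kappa=1$ exactly when $H=1$, and we call such a strategy *perfectly fair*. In general, Pinsker's inequality gives $1/\kappa\ge1-K\sqrt{2(1-H)\log K}$.

Our bounds use the function $\phi(\kappa)$, equal to $4/(4-\kappa)$ for $1\le\kappa\le2$ and to $\kappa$ for $\kappa\ge2$. It satisfies
$$1/\phi(\kappa)=\max_{0<\varepsilon\le1}\left(\varepsilon-\varepsilon^2\kappa/4\right).\tag{1}$$

## 3 The Gain on Arbitrary Networks

### 3.1 Approximate spread

The linear approximation $\Psi^t\mu$ of Mesner et al. already suggests the answer. Let tildes denote quantities computed from it. For even $t$ the matrix $\Psi^t$ is positive semidefinite, so
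$$(n\tilde m)^2=(1^T\Psi^t\mu)^2\le(1^T\Psi^t1)(\mu^T\Psi^t\mu)\le\frac{n^2\tilde b}{M}\cdot M\max_k\tilde q_k .$$
Thus $\tilde m\le\tilde\kappa\,\tilde b$, and a perfectly fair allocation never beats a blind one in this approximation. The reason is symmetry: nodes that send information well also receive it well, so seeding them raises their own coverage above the average.

### 3.2 Exact spread

For the cascade itself a fair strategy can win, but only by a constant factor.

**Theorem 1.** *Let $t=\infty$. For every symmetric $\Psi$, every partition, and every strategy with disparity $\kappa$,*
$$\frac mb\le\frac1{1-e^{-1/\kappa}} .$$
*If the strategy is independent, then $m/b\le\phi(\kappa)$.*

*Proof.* For a nonempty set of nodes $U$, let $\gamma(U)$ be the probability that $U$ is a component of the live graph, and let $g(U)$ be the probability that $U$ contains a seed. Put $\mu(U)=\sum_{i\in U}\mu_i$ and $u(U)=M|U|/n$. Blind seeding hits $U$ with probability at least $F(u)=1-(1-u/M)^M\ge f(u)$. Summing over $U$,
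$$Mm=\sum\gamma\,u\,g,\qquad Mb\ge\sum\gamma\,u\,F(u).$$
Since $\mu_i$ is constant on communities,
$$\sum\gamma\,\mu\,g=\sum_i\mu_i\,\mathbb P(i\text{ is activated})\le M\max_kq_k=\kappa Mm .$$
Draw $U$ with probability $\gamma ug/(Mm)$, and set $v=\mu(U)/u(U)>0$. The two displays give
$$\mathbb E\,v\le\kappa,\qquad b/m\ge\mathbb E\,[F(u)/g].$$

For any strategy, $g\le\min(1,\mu(U))$. Concavity of $f$ therefore gives
$$F(u)/g\ge f(u)/g\ge f(u/g)\ge\psi(v),\qquad\text{where }\psi(v)=1-e^{-1/v}.$$
The function $\psi$ is decreasing, concave on $(0,1/2]$ and convex on $[1/2,\infty)$. Its tangent at $\kappa$ takes the value $1-(1-1/\kappa)e^{-1/\kappa}\le1=\psi(0+)$ at zero. This tangent therefore lies below $\psi$ on all of $(0,\infty)$. Taking expectations gives $b/m\ge\psi(\kappa)$.

For an independent strategy, $g=F(\mu(U))$. Since $F$ is increasing and concave on $[0,M]$ with $F(0)=0$,
$$F(u)/g\ge\min(1,1/v)\ge\varepsilon-\varepsilon^2v/4\qquad(0<\varepsilon\le1).$$
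Take expectations and use (1). ∎

Proposition 5 shows that both bounds are sharp for every $\kappa$. The theorem also bounds the price of fairness of Becker et al. (2023) network by network. With singleton communities, that price is at least $(1-1/e)\,\mathrm{OPT}/b$ on every undirected network, where $\mathrm{OPT}$ is the best unconstrained coverage. Whatever targeting is worth, equal coverage gives up all but a constant factor of it.

## 4 The Gain on Block Models with a Deadline

With a deadline, no bound holds for all networks. Take a complete $N$-ary tree of depth $t\ge1$ with all edges live and the levels as communities. Seeding the root covers everyone by time $t$, while one blind seed covers a vanishing fraction as $N\to\infty$. We therefore turn to block models with large communities.

### 4.1 The large network limit

Fix a symmetric nonnegative $K\times K$ matrix $W$. Let $n\to\infty$, with $n_k/n\to\pi_k>0$ and $\Psi_{ij}=W_{k\ell}/n$ for distinct $i\in C_k$, $j\in C_\ell$. Seed a random proportion $s_k<1$ of community $k$.

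Put $B_{k\ell}=W_{k\ell}\pi_\ell$. The matrix $B$ is self-adjoint for the inner product $\langle u,v\rangle=\sum_k\pi_ku_kv_k$, and the budget per node is $\rho=\langle1,s\rangle>0$. Products, inequalities and functions of vectors are taken coordinatewise.

Let $x=-\log(1-s)$ and $\xi=-\log(1-\rho)\ge\rho$. Define vectors indexed by time through $y_{-1}=z_{-1}=0$ and
$$y_r=x+Bf(y_{r-1}),\qquad z_r=\xi1+Bf(z_{r-1}).\tag{2}$$
Both sequences are nondecreasing. The live neighborhood of a node, to any fixed depth, converges to a multitype Poisson branching process with mean matrix $B$ (Bollobás et al., 2007). Conditioning on its first generation gives the limits
$$q^{(t)}=f(y_t),\qquad m^{(t)}=\langle1,f(y_t)\rangle,\qquad b^{(t)}=\langle1,f(z_t)\rangle .$$
All block model statements below refer to these limits.

For a deadline $t$, write
$$c=\max_kq_k^{(t)},\qquad L=-\log(1-c),\qquad\Lambda=L/c,$$
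so that $y_r\le L$ for $r\le t$. Let $D(y)=f(y)/y$, with $D(0)=1$. The function $D$ is decreasing and $1/D$ is convex, so
$$1\le\frac1{D(y)}\le1+(\Lambda-1)\frac yL\le\Lambda\qquad(0\le y\le L).\tag{3}$$
In particular, $\langle1,x\rangle\le\Lambda\rho$.

### 4.2 Moderate coverage

The first bound allows any disparity. Since $\Lambda=1+c/2+O(c^2)$, it approaches $\phi(\kappa)$ when $ct$ is small.

**Theorem 2.** *Suppose that $t$ is even, or that every eigenvalue of $B$ is at least $-1$. Then*
$$m^{(t)}/b^{(t)}\le\phi(\Lambda^{t+2}\kappa).$$

*Proof.* Fix $0<\varepsilon\le1$. Put $\sigma_r=e^{-z_r}$ and $\Delta_r=\varepsilon f(y_r)-f(z_r)$. By concavity and (2),
$$\Delta_r\le f(\varepsilon y_r)-f(z_r)\le\sigma_r\,(\varepsilon x-\xi1+B\Delta_{r-1}).$$
Define $V_0=\sigma_t$ and $V_\ell=\sigma_{t-\ell}BV_{\ell-1}$ for $1\le\ell\le t$. Iterating the last inequality and using self-adjointness,
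$$\varepsilon m^{(t)}-b^{(t)}\le\varepsilon\sum_{\ell=0}^t\langle x,V_\ell\rangle-\xi\sum_{\ell=0}^t\langle1,V_\ell\rangle .\tag{4}$$

Let $X_j=B^jx$. Since $\sigma_r\le1$,
$$\langle x,V_{i+j}\rangle\le\langle X_j,V_i\rangle\qquad(i+j\le t).\tag{5}$$
For $1\le j\le i+1$ with $i+j\le t$, we also have
$$\langle1,V_{i+j}\rangle=\langle V_i,\;B\sigma_{t-i-1}\cdots B\sigma_{t-i-j}\rangle\ge\langle V_i,BV_{j-1}\rangle\ge\langle V_i,V_j\rangle .\tag{6}$$
To see the first inequality, note that $BV_{j-1}=B\sigma_{t-j+1}\cdots B\sigma_t$, that $t-i-1\le t-j+1$, and that $\sigma_r$ is nonincreasing in $r$. In addition, $\langle1,V_0\rangle\ge\langle V_0,V_0\rangle$.

We now define a symmetric bilinear form on sequences of vectors. For $t=2k$, let
$$\mathcal E(U,V)=\sum_{i=0}^k\langle U_i,V_i\rangle+\frac12\sum_{i=0}^{k-1}\big(\langle U_i,V_{i+1}\rangle+\langle U_{i+1},V_i\rangle\big).$$
It is positive semidefinite, because
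$$2\mathcal E(U,U)=\|U_0\|^2+\|U_k\|^2+\sum_{i<k}\|U_i+U_{i+1}\|^2 .$$
For $t=2k+1$, let $\mathcal E(U,V)=\sum_{i=0}^k\langle U_i,(I+B)V_i\rangle$, which is positive semidefinite by hypothesis. In both cases, (4)–(6) give
$$\varepsilon m^{(t)}-b^{(t)}\le\varepsilon\,\mathcal E(X,V)-\xi\,\mathcal E(V,V)\le\frac{\varepsilon^2}{4\xi}\,\mathcal E(X,X)=\frac{\varepsilon^2}{4\xi}\sum_{\ell=0}^t\langle x,B^\ell x\rangle .$$

By (2), (3) and induction, $\sum_{\ell\le r}B^\ell x\le\Lambda^ry_r$ for $r\le t$. The last sum is therefore at most $\Lambda^tL\langle1,x\rangle\le\Lambda^{t+2}c\rho$. Since $\rho\le\xi$ and $c=\kappa m^{(t)}$, we obtain $b^{(t)}/m^{(t)}\ge\varepsilon-\varepsilon^2\Lambda^{t+2}\kappa/4$. Now use (1). ∎

The eigenvalue condition holds whenever $W$ is positive semidefinite. This includes the three stochastic block models that Mesner et al. simulate at $t=1$.

### 4.3 Arbitrary coverage

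Theorem 2 deteriorates exponentially in $t$, and without limit as $c\to1$. Perfect fairness removes both effects. Fix $t\ge1$, and choose $\delta\in\{0,1\}$ so that $t+\delta$ is even.

The idea is that saturation costs the reflection argument a factor of at most $\Lambda$ per step. Perfect fairness forces the mean live degree to be at least $\Lambda$ in unseeded communities, so the blind cascade grows fast enough to pay this cost. The following lemma carries out the cancellation. We will apply it to two different sequences.

**Lemma 3.** *Let $R\ge1$ and $\zeta>0$, and let $w$ be a vector with $0\le w\le1$. Let nonnegative vectors $u_r,d_r$ satisfy $u_0=x$ and $u_{r+1}=x+B(d_ru_r)$ for $r<t$. Assume that for all $0\le r,\tau\le t$:*

*(i) $u_r\le L$ and $d_r\le D(u_r)$;*

*(ii) $d_r\le d_\tau\,\big(1+(R-1)u_\tau/L\big)$;*

*(iii) $f(z_r)\ge\zeta R^rw$.*

*Then, for $0<\varepsilon\le1$,*
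$$\big\langle w,(\varepsilon u_t-z_{t+\delta})_+\big\rangle\le\varepsilon\Lambda\rho+\varepsilon^2LtR\rho/\zeta .$$

*Proof.* Let $e_r=(\varepsilon u_r-z_{r+\delta})_+$, and let $I_r$ be the indicator vector of the coordinates where $e_r>0$. Since $D$ is decreasing, (i) gives
$$f(z_j)\ge I_r\,d_r\,z_j\qquad(0\le j\le r+\delta).\tag{7}$$
Where $I_r=0$, we have $f(z_{r+\delta})\ge\varepsilon f(u_r)\ge\varepsilon d_ru_r$. Hence $\varepsilon d_ru_r-f(z_{r+\delta})\le I_rd_re_r$ in every coordinate, and
$$e_0\le\varepsilon x,\qquad e_{r+1}\le\varepsilon x+B(I_rd_re_r).$$

Set $h_t=w$. For $r=t-1,\dots,0$, set $g_r=I_r\,Bh_{r+1}$ and $h_r=d_rg_r$, and let $\nu_r$ be the largest coordinate of $g_r/L$. By self-adjointness,
$$\langle h_{r+1},e_{r+1}\rangle\le\varepsilon\langle x,h_{r+1}\rangle+\langle h_r,e_r\rangle .$$
Since $u_r\ge x$, we have $xd_r\le xD(x)=s$. It follows that
$$\langle w,e_t\rangle\le\varepsilon\sum_{r=0}^t\langle x,h_r\rangle\le\varepsilon\Lambda\rho+\varepsilon L\rho\sum_{r=0}^{t-1}\nu_r .\tag{8}$$
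It remains to bound the last sum.

*A bound at late times.* Fix $k\le t-1$ such that $j=2k-t+\delta\ge0$. We claim that
$$f(z_{j+i})\ge\zeta R^j\,h_{t-i}\qquad(0\le i\le t-k).$$
The case $i=0$ is (iii). The case $i-1$ and (2) give $z_{j+i}\ge\zeta R^jBh_{t-i+1}$. Since $j+i\le k+\delta\le t-i+\delta$, inequality (7) with $r=t-i$ gives the case $i$.

The last step of this induction shows that $z_{k+\delta}\ge\zeta R^jg_k$. But $g_k$ vanishes except where $z_{k+\delta}<\varepsilon u_k$, so
$$g_k\le\frac{\varepsilon}{\zeta R^{j}}\,u_k .\tag{9}$$

*Moving to early times.* Suppose that $g_i\le\alpha u_\tau$ for a scalar $\alpha\ge0$, where $1\le i\le t-1$ and $\tau\le t-1$. By (ii),
$$h_i\le d_\tau\big(g_i+(R-1)u_\tau g_i/L\big)\le\big(\alpha+(R-1)\nu_i\big)\,d_\tau u_\tau .$$
Applying $B$ gives
$$g_{i-1}\le\big(\alpha+(R-1)\nu_i\big)\,u_{\tau+1}.\tag{10}$$

Given $0\le r\le t-1$, take $k=\lfloor(t+r)/2\rfloor$, so that $r\le k\le t-1$. The integer $j=2k-t+\delta$ is even and at least $r-1$, hence nonnegative. Start from (9) and apply (10) a total of $k-r$ times. The final index of $u$ is $2k-r\le t$. Writing $S_r=\sum_{i=r}^{t-1}\nu_i$ and using $u_{2k-r}\le L$, we get
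$$\nu_r\le\varepsilon R^{1-r}/\zeta+(R-1)S_{r+1}.$$
Equivalently, $R^rS_r\le\varepsilon R/\zeta+R^{r+1}S_{r+1}$. Since $S_t=0$, summing gives $S_0\le t\varepsilon R/\zeta$. Substitute this into (8). ∎

**Theorem 4.** *In any block model, an allocation that is perfectly fair at time $t\ge1$ satisfies*
$$m^{(t)}\le40t\;b^{(t)}\quad(t\text{ even}),\qquad m^{(t)}\le40t\;b^{(t+1)}\quad(t\text{ odd}).$$

*Proof.* Perfect fairness means that $y_t=L1$ and $m^{(t)}=c$. Put $d=f(y_{t-1})/L$. Then
$$d\le1/\Lambda=D(L),\qquad Bd=1-x/L .$$
Define $w_0=1$ and $w_{r+1}=B(dw_r)$. These vectors are nonnegative. They are nonincreasing in $r$, because $w_1\le w_0$.

Set $\varepsilon=1/(8t\Lambda)$ and $J=\langle1,\min(z_{t+\delta},\varepsilon L)\rangle$. We show that either $b^{(t)}\ge c/4$, which proves the theorem, or
$$J\ge\varepsilon L\,(1/4-\rho/c).\tag{11}$$

*Case 1: $\langle1,w_{t+1}\rangle\le1/2$.* The vectors $u_r=L(1-w_{r+1})$ lie in $[0,L]$ and satisfy $u_0=x$ and $u_{r+1}=x+B(du_r)$. Lemma 3 applies with $d_r=d$, $R=1$, $w=1$ and $\zeta=\rho$. It gives
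$$J\ge\langle1,\min(z_{t+\delta},\varepsilon u_t)\rangle\ge\varepsilon L/2-\varepsilon\Lambda\rho-\varepsilon^2Lt,$$
which implies (11).

*Case 2: $\langle1,w_{t+1}\rangle>1/2$.* Define scalars $\zeta_0=\rho$ and $\zeta_{r+1}=f(\Lambda\zeta_r)$. They are all at most $c$. Since $Bw_r\ge\Lambda w_{r+1}$, induction and concavity give $f(z_r)\ge\zeta_rw_r$. Inequality (3) at $y=\Lambda\zeta_r$ gives
$$\frac1{\zeta_{r+1}}-\frac1c\le\frac1\Lambda\Big(\frac1{\zeta_r}-\frac1c\Big),\qquad\text{so}\qquad\frac1{\zeta_r}\le\frac1c+\frac1{\rho\Lambda^r}.$$

If $\rho\Lambda^t\ge c$, then $\zeta_t\ge c/2$ and $b^{(t)}\ge c/4$. Otherwise $\zeta_r\ge\rho\Lambda^r/2$ for all $r\le t$. Lemma 3 then applies with $u_r=y_r$, $d_r=D(y_r)$, $R=\Lambda$, $w=w_{t+1}$ and $\zeta=\rho/2$; condition (ii) follows from (3). It gives
$$J\ge\langle w,\min(z_{t+\delta},\varepsilon L)\rangle\ge\varepsilon L/2-\varepsilon\Lambda\rho-2\varepsilon^2Lt\Lambda,$$
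which is (11).

Finally, $\varepsilon L=c/(8t)\le1/8$ and $D(1/8)\ge15/16$. So (11) yields
$$b^{(t+\delta)}\ge\frac{15}{16}J\ge\frac{15\,(c-4\rho)}{512\,t}.$$
Since $\rho\le b^{(t+\delta)}$, we conclude that $c\le(35t+4)\,b^{(t+\delta)}\le40t\,b^{(t+\delta)}$. ∎

## 5 Results on Constructed Networks

The following examples show the limits of these bounds. Each has only two communities.

**Proposition 5.** *For every $\kappa\ge1$, each bound in Theorem 1 is approached by strategies of the corresponding kind with disparity at most $\kappa$.*

*Proof.* All edges in these examples are live. Take $M$ disjoint stars with $N$ nodes each, and $\lfloor(\kappa-1)MN\rfloor$ isolated nodes. The centers form one community and the remaining nodes form the other. Seeding every center gives $m\ge1/\kappa$, so the disparity is at most $\kappa$. As $N\to\infty$,
$$b/m\to1-\big(1-1/(\kappa M)\big)^M .$$
Letting $M\to\infty$ settles the first bound. For $M=1$ the strategy is independent and its gain tends to $\kappa$, which settles the second bound for $\kappa\ge2$.

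For $1\le\kappa<2$, put $a=2/\kappa-1$, and let $\ell<1$ be the reciprocal of an integer. Take two communities of equal size, and let $M\to\infty$ with $n/M\to\infty$. The first community consists of $M/\ell$ equal cliques. The second consists of one clique on $\lceil a\ell n/2\rceil$ nodes, together with isolated nodes. Each seed independently goes to a uniform node of the second community with probability $p$, and otherwise to a uniform node of the first.

Uniformly over $p\le M^{-1/2}$, we have $q_1\to f(\ell)$. At $p=0$ we have $q_2=0$, while at $p=M^{-1/2}$ we have $q_2\to a\ell>af(\ell)$. Some intermediate $p$ therefore gives $q_2=aq_1$. For this $p$ we have $m=q_1/\kappa$, and the disparity is $\kappa$.

Blind seeding hits each clique of the first community with probability at most $\ell/2$, so
$$b\le\ell/4+a\ell/2+o(1)=\ell\,(1/\kappa-1/4)+o(1).$$
The gain is at least $D(\ell)\cdot4/(4-\kappa)-o(1)$. Let $\ell\to0$. ∎

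Next, the extra step in Theorem 4 is necessary at every odd deadline.

**Proposition 6.** *For every odd $t$ and every $c\in(0,1)$, there are block models and allocations with $q_1^{(t)}=q_2^{(t)}=c$ and with $b^{(t)}$ arbitrarily small.*

*Proof.* Write $t=2k+1$. For $0<\eta\le1/2$, take $\pi=(\eta,1-\eta)$, $W_{11}=W_{22}=0$ and $W_{12}=\Lambda/\eta$. Then $B_{21}=\Lambda$ and $B_{12}=a:=\Lambda(1-\eta)/\eta$.

Seed only community 1, choosing $s_1$ by continuity so that $q_1^{(2k)}=c$. The model is bipartite, so community 1 gains nothing at odd times. Thus $q_1^{(t)}=c$ and $q_2^{(t)}=f(\Lambda c)=c$. By (3), every two steps up to time $2k$ multiply $q_1$ by at least $a/\Lambda$. Hence $s_1\le(\Lambda/a)^k$.

In any block model, $f(z_r)\le\rho1+Bf(z_{r-1})$, so
$$b^{(t)}\le\rho\sum_{r=0}^t\langle1,B^r1\rangle .\tag{12}$$
Here $\rho=\eta s_1$, $B^2=\Lambda aI$ and $\langle1,B1\rangle\le2\Lambda$. Therefore $b^{(t)}\le\eta\,(k+1)(1+2\Lambda)\Lambda^{2k}$, which tends to zero with $\eta$. ∎

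Finally, Theorem 4 requires perfect fairness, and some exponential dependence on $t$ in Theorem 2 is unavoidable.

**Proposition 7.** *For every $\kappa>1$, the largest gain among block model allocations with disparity at most $\kappa$ at an even time $t$ grows at least exponentially in $t$.*

*Proof.* Fix $N\ge10$ with $f(N^2/4)\ge1/\kappa$. For $t=2k+2$ with $k\ge1$, let $\eta=(2/N^2)^k$ and
$$\pi=(\eta,1-\eta),\qquad B=\begin{pmatrix}N^3&1-\eta\\ \eta&N^2\end{pmatrix},\qquad s=\big(\tfrac12(2/N^3)^k,\,0\big).$$
This $B$ comes from a symmetric $W$ with $W_{12}=1$. Using $f(y)\ge\frac12\min(1,y)$, we find in turn that $q_1^{(k)}\ge1/2$, that $q_2^{(k+1)}\ge\eta/4$, and that $q_2^{(2k+1)}\ge1/4$. Both coverages at time $t$ are then at least $f(N^2/4)$, so the disparity is at most $\kappa$.

The eigenvalues of $B$ lie in $[N^3,N^3+1]$ and $[N^2-1,N^2]$. Also,
$$\|(B-N^2I)1\|^2\le\eta\,(N^3-N^2+1)^2+\eta^2\le2\eta\,(N^3-N^2)^2 .$$
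So the projection of $1$ on the top eigenvector has squared norm at most $2\eta$. With $\rho=\frac12(4/N^5)^k$, inequality (12) gives
$$b^{(t)}\le(t+1)\,\rho\,\big[N^{2t}+2\eta(N^3+1)^t\big]=O\big(t\,(9/N)^k\big),$$
where the implied constant depends only on $N$. Since $m^{(t)}\ge1/\kappa$, the claim follows. ∎

## 6 Discussion

The modest total coverage of fair allocations has a structural cause. When transmission is symmetric and the cascade runs to completion, no allocation can both equalize coverage and exceed blind coverage by more than a factor of $e/(e-1)$. Network information still matters, since blind seeding may be very unequal, but its value then lies in the equality it provides. Under a deadline in a large block model, equal coverage can come with an unbounded gain. This requires an odd deadline and an eigenvalue of $B$ below $-1$, unless coverage is close to complete.

The results have three limitations. They need symmetry: on a star with all edges directed outward, seeding the center is perfectly fair and has gain of order $n$. They also need disparity to be measured on the same classes that are used for targeting, since a planner who equalizes two broad groups while favoring hubs inside each can still gain a great deal. Finally, we have no example showing that the factor $t$ in Theorem 4 is needed. Whether one constant works for all even deadlines remains open.
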